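\documentclass[letterpaper,10pt,onecolumn,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{\LARGE\bf Dyadic sub-predictors and controllers of sublinear size\\ for the heat equation with a large input delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider output-feedback stabilization, at a prescribed rate, of the 1D heat equation with a known constant delay $r$ in its Neumann input. The measurement is nonlocal and is assumed to observe the slow modes. The known chains of sub-predictors use a number of integrators and point delays that is at least proportional to $r$. We construct dyadic sub-predictors whose stability follows from one explicit scalar inequality, and we show that one short delay can replace many integrators. This gives a linear time-invariant controller with $O(\sqrt{r/\ln r})$ integrators and scalar point delays in total. For almost every measurement kernel in an explicit random family, this order is optimal among all linear time-invariant controllers of retarded type built from these elements. The asymptotic upper and lower bounds differ by the factor $4/\sqrt3$.
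\end{abstract}

\section{Introduction}
Modal decomposition has long been used to obtain finite-dimensional compensators for parabolic PDEs \cite{Curtain}. Cascades of output observers that suppress spillover were proposed in \cite{HD}, and LMIs for the observer dimension were derived in \cite{KF20}. A recent reduced-order design for unbounded input and output operators is given in \cite{NP}.

A large input delay can be compensated by the classical predictor \cite{Artstein}; see \cite{LP} for its use with a finite-dimensional observer of a parabolic PDE. The predictor contains a distributed delay, whose implementation requires care \cite{MM,Zhong}. Chains of observers or sub-predictors \cite{GMP,Najafi} avoid this term and need only integrators and point delays.

Katz and Fridman \cite{KF} introduced finite-dimensional sub-predictors for the heat equation with Neumann actuation and nonlocal measurement. Their Theorem 1 gives LMIs for stability with decay rate $\delta$ under $M$ sub-predictors and an observer of $N+1$ modes. Their Proposition 1 proves feasibility when $M$ exceeds a constant multiple of the delay $r$ and $N$ is large, without estimating $N$. The method was extended to semilinear equations in \cite{KF22}. The recent sequential predictors for retarded systems in \cite{YL} also have length proportional to the delay.

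This paper determines how many integrators and point delays are needed for the plant of \cite{KF}, under the same assumption on the measurement. Let $q$ be the reaction coefficient, let $\mu=q+\delta>0$, and let $n_*(r)$ be the least total number of these elements in a linear time-invariant controller of retarded type that achieves the rate $\delta$. We prove that, as $r\to\infty$,
\begin{equation}\label{main}
\Big(\frac{\sqrt3}{2}-o(1)\Big)\sqrt{\frac{\mu r}{\ln r}}\le n_*(r)\le\big(2+o(1)\big)\sqrt{\frac{\mu r}{\ln r}} .
\end{equation}
The upper bound holds for every kernel that observes the slow modes (Theorem \ref{T2}). The lower bound holds almost surely after an arbitrarily small random perturbation of such a kernel (Theorem \ref{T3}); it fails for some special kernels. We know of no earlier time-invariant design of size $o(r)$ for this problem. The count does not include static gains, and it places no restriction on their magnitude or on how short the delays may be.

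Several ingredients come from earlier work. Our observer is a Luenberger functional observer that attenuates the tail by repeated filtering, as in \cite{HD}. Low-pass and rational implementations of predictors appear in \cite{MM,Zhong}, and the dyadic factorization of a geometric sum is classical. Delays were used in place of derivatives in \cite{NM}. Our square-root saving is analogous to the polynomial evaluation scheme of \cite{PS}, and it uses the location of the zeros of Kummer functions that underlies multiplicity-induced dominancy \cite{BMN}. The lower bound combines a Poisson integral constraint, as in \cite{FL}, with Warren's counting method \cite{Warren}.

\emph{Notations and preliminaries:}
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(0,1)$. The Neumann eigenfunctions $\phi_0=1$ and $\phi_n=\sqrt2\cos(n\pi x)$, $n\ge1$, are an orthonormal basis, with eigenvalues $\lambda_n=n^2\pi^2$. The maximum norm of a vector is $|\cdot|_\infty$, and a hat denotes the Laplace transform. For $\delta>0$ put
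\[
\mathbb C_\delta=\{s:\re s\ge-\delta\},\qquad \|F\|_\infty=\sup_{\mathbb C_\delta}|F|,\qquad \|f\|_\delta^2=\int_0^\infty e^{2\delta t}|f(t)|^2dt .
\]
A linear system is \emph{$\delta$-stable} if the norms $\|\cdot\|_\delta$ of its output and internal signals are bounded by a constant times the sum of the norm of its initial data and the norm $\|\cdot\|_\delta$ of its input. The constant $C>0$ may change from line to line.

We use the following form of Warren's bound \cite[Theorem 6.2.1]{Mat}. For $S\ge p\ge2$, any $S$ real polynomials of degree at most $d$ on $\mathbb R^p$ take at most
\begin{equation}\label{warren}
(50\,dS/p)^p
\end{equation}
sign patterns in $\{-1,0,1\}^S$.

\section{Dyadic sub-predictors and the least controller size}
The plant is
\begin{equation}\label{plant}
\begin{aligned}
&z_t=z_{xx}+qz,\qquad z_x(0,t)=0,\quad z_x(1,t)=u_r(t):=u(t-r),\\
&y(t)=\langle c,z(\cdot,t)\rangle,\qquad c\in L^2(0,1),
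\end{aligned}
\end{equation}
where $r>0$ is known. Solutions are understood in the mild sense, so that $z_n=\langle z,\phi_n\rangle$ satisfies
\begin{equation}\label{modes}
\dot z_n=a_nz_n+b_nu_r,\qquad a_n=q-\lambda_n,\quad b_n=\phi_n(1).
\end{equation}
With $c_n=\langle c,\phi_n\rangle$, the transfer function from $u_r$ to $y$ is
\[
G(s)=\sum_{n\ge0}\frac{c_nb_n}{s-a_n}.
\]
Fix $\delta>0$ with $\mu=q+\delta>0$; otherwise no control is needed. Let $N_0$ be the largest $n$ with $a_n\ge-\delta$. As in \cite{KF}, our assumption is
\begin{equation}\label{obs}
c_n\ne0,\qquad 0\le n\le N_0 .
\end{equation}
Put $A_0=\operatorname{diag}\{a_n\}_{n\le N_0}$, $B_0=\col\{b_n\}_{n\le N_0}$ and $z^{N_0}=\col\{z_n\}_{n\le N_0}$. The pair $(A_0,B_0)$ is controllable. Fix $K_0=[\kappa_0,\dots,\kappa_{N_0}]$, independent of $r$, such that $A_0-B_0K_0$ has no eigenvalues in $\mathbb C_\delta$. Then
\[
S_0(s)=1-K_0(sI-A_0+B_0K_0)^{-1}B_0
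\]
is bounded on $\mathbb C_\delta$.

A \emph{controller with $m$ integrators and $k$ delay lines} is a system
\begin{equation}\label{ctrl}
\col\{\dot\xi,v,u\}=\mathcal S\col\{\xi,w,y\},\qquad w_j(t)=v_j(t-\tau_j),\quad 1\le j\le k,
\end{equation}
where $\xi\in\mathbb R^m$, $v,w\in\mathbb R^k$, $\tau_j>0$ and $\mathcal S$ is a constant real matrix. We require that $v_j$ does not depend directly on $w_i$ for $i\ge j$. Thus every loop contains an integrator, and the controller is of retarded type. Its \emph{size} is $m+k$. The controller of \cite{KF} has this form with $m=(M-1)(N_0+1)+N+1$ and $k=2M$.

The closed-loop state is measured by
\[
\mathcal X^2(t)=\|z(\cdot,t)\|^2+|\xi(t)|^2+\int_{t-r}^tu^2+\sum_j\int_{t-\tau_j}^tv_j^2 .
\]
If $\mathcal X(0)<\infty$, steps of length $\min\{r,\tau_1,\dots,\tau_k\}$ give a unique solution with $z\in C([0,\infty),L^2(0,1))$ and $u,v\in L^2_{\rm loc}$. We call the controller \emph{stabilizing} if there is $D>0$ such that, for all initial data,
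\begin{equation}\label{decay}
\mathcal X(t)\le De^{-\delta t}\mathcal X(0),\qquad t\ge0 .
\end{equation}
The least size of a stabilizing controller is $n_*(r)$. In all asymptotic statements about $r\to\infty$, the data $q,\delta,c$ are fixed.

\subsection{Dyadic sub-predictors}
Fix $\gamma\in(\delta,-a_{N_0+1})$ and write
\[
\sigma=s+\gamma,\qquad \beta_n=a_n+\gamma,\qquad \beta=\beta_0 .
\]
Then $\re\sigma>0$ on $\mathbb C_\delta$, no $\beta_n$ vanishes, and $0<\beta_n\le\beta$ for $n\le N_0$. A row transfer function $\sum_{i=1}^dR_i\sigma^{-i}$ with input $f$ is realized by the $\delta$-stable filter
\begin{equation}\label{filter}
\dot x_i=-\gamma x_i+x_{i+1}+R_if,\quad 1\le i\le d,\qquad x_{d+1}=0,
\end{equation}
with output $x_1$. We will use two such filters to approximate the two sums in
\begin{equation}\label{ideal}
K_0z^{N_0}(t+r)=\sum_{n\le N_0}\kappa_ne^{a_nr}z_n(t)+\sum_{n\le N_0}\kappa_nb_n\int_0^re^{a_n\vartheta}u(t-\vartheta)\,d\vartheta .
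\end{equation}

For the first sum, take integers $P>N\ge N_0$ and define
\begin{equation}\label{FH}
F(s)=\sum_{i\le N_0}\frac{\kappa_ie^{a_ir}}{c_i}\Big(\frac{\beta_i}{\sigma}\Big)^P\prod_{\substack{0\le j\le N\\ j\ne i}}\frac{s-a_j}{a_i-a_j},\qquad
H(s)=\sum_{n\ge0}c_nb_n\frac{F(s)-F(a_n)}{s-a_n}.
\end{equation}
Both functions are real linear combinations of $\sigma^{-1},\dots,\sigma^{-P}$. For $H$ this follows from
\[
\frac{\sigma^{-j}-\beta_n^{-j}}{\sigma-\beta_n}=-\sum_{i=1}^j\beta_n^{i-j-1}\sigma^{-i},\qquad \sum_n\Big|\frac{c_nb_n}{\beta_n}\Big|<\infty .
\]
We have $c_nF(a_n)=\kappa_ne^{a_nr}$ for $n\le N_0$, and $F(a_n)=0$ for $N_0<n\le N$. Hence
\begin{equation}\label{FG}
FG-H=\sum_{n\le N_0}\frac{\kappa_nb_ne^{a_nr}}{s-a_n}+\zeta,\qquad \zeta(s)=\sum_{n>N}\frac{c_nb_nF(a_n)}{s-a_n},
\end{equation}
and
\begin{equation}\label{eo}
\|e^{-rs}\zeta\|_\infty\le\varepsilon_o:=e^{\delta r}\sum_{n>N}\frac{|c_nb_nF(a_n)|}{|a_n+\delta|}.
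\end{equation}
The \emph{observer filter} is \eqref{filter} of order $P$, with inputs $(y,u_r)$ and transfer function $[F,-H]$. Denote its output by $u_o$.

For the second sum, take integers $M,\ell\ge1$ and let $h=2^{-M}r$. For each $n\le N_0$, the \emph{dyadic sub-predictors} are
\begin{equation}\label{dyadic}
\chi_{n,0}=u,\qquad \chi_{n,j}(t)=\chi_{n,j-1}(t)+e^{a_nr/2^j}\chi_{n,j-1}(t-r/2^j),\quad 1\le j\le M .
\end{equation}
They use $M$ delay lines and no integrators. The transfer function from $u$ to $\chi_{n,M}$ is
\[
\Gamma_n(s)=\prod_{j=1}^M\big(1+e^{(a_n-s)r/2^j}\big)=\sum_{i=0}^{2^M-1}e^{(a_n-s)ih},\qquad \|\Gamma_n\|_\infty\le2^Me^{\mu r}.
\]
The integral in \eqref{ideal} therefore has the transfer function
\[
\Pi_n(s)=\frac{1-e^{(a_n-s)r}}{s-a_n}=\Gamma_n(s)\varphi_n(s),\qquad \varphi_n(s)=\int_0^he^{\beta_n\vartheta}e^{-\sigma\vartheta}d\vartheta .
\]
So $M$ stages reduce the prediction horizon to $2^{-M}r$, whereas in \cite{KF} they reduce it to $r/M$. Set
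\[
\Lambda_n=\Big(\frac{\beta_n}{\sigma}\Big)^\ell,\qquad
Y_n=\frac{1-\Lambda_n}{s-a_n}=\sum_{i=1}^\ell\frac{\beta_n^{i-1}}{\sigma^i},\qquad
T_n=\Lambda_n\int_0^he^{\beta_n\vartheta}\sum_{j<\ell}\frac{(-\sigma\vartheta)^j}{j!}\,d\vartheta .
\]
Both $Y_n$ and $T_n$ are real linear combinations of $\sigma^{-1},\dots,\sigma^{-\ell}$. The \emph{predictor filter} is \eqref{filter} of order $\ell$, with the $N_0+3$ inputs $u,u_r,\chi_{0,M},\dots,\chi_{N_0,M}$. For zero initial data its output $u_p$ is given by
\[
\hat u_p=\sum_{n\le N_0}\kappa_nb_n\big[T_n\hat\chi_{n,M}+Y_n(\hat u-e^{a_nr}\hat u_r)\big]=\sum_{n\le N_0}\kappa_nb_n\tilde\Pi_n\hat u,
\]
where $\tilde\Pi_n=\Gamma_nT_n+(1-\Lambda_n)\Pi_n$. Thus $\Pi_n-\tilde\Pi_n=\Gamma_n(\Lambda_n\varphi_n-T_n)$. Since $|e^{-x}-\sum_{j<\ell}(-x)^j/j!|\le|x|^\ell/\ell!$ for $\re x\ge0$, we have
\[
\|\Lambda_n\varphi_n-T_n\|_\infty\le he^{\beta h}\frac{(\beta h)^\ell}{\ell!}.
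\]
It follows that
\begin{equation}\label{ep}
\Big\|\sum_{n\le N_0}\kappa_nb_n(\Pi_n-\tilde\Pi_n)\Big\|_\infty\le\varepsilon_p:=re^{\mu r+\beta h}\frac{(\beta h)^\ell}{\ell!}\sum_{n\le N_0}|\kappa_nb_n| .
\end{equation}
The control law is
\begin{equation}\label{law}
u=-u_o-u_p .
\end{equation}
This controller has the form \eqref{ctrl}, with $m=P+\ell$ and $k=(N_0+1)M+1$.

For the stability analysis, let $\bar z(t)=z^{N_0}(t+r)$ and $\eta=u+K_0\bar z$. For $t\ge0$,
\begin{equation}\label{zbar}
\dot{\bar z}=(A_0-B_0K_0)\bar z+B_0\eta,\qquad u=\eta-K_0\bar z .
\end{equation}
On $[0,r]$, the function $z^{N_0}$ depends only on the initial data and is bounded by $C\mathcal X(0)$, with $C$ depending on $r$. For $n>N_0$ put $\alpha_n=|a_n+\delta|$. The Young and Cauchy--Schwarz inequalities, applied to \eqref{modes}, give
\begin{equation}\label{tail}
\|z_n\|_\delta\le\frac{|z_n(0)|}{\sqrt{2\alpha_n}}+\frac{|b_n|}{\alpha_n}\|u_r\|_\delta,\qquad
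e^{\delta t}|z_n(t)|\le|z_n(0)|+\frac{|b_n|}{\sqrt{2\alpha_n}}\|u_r\|_\delta .
\end{equation}
Here $\sum_{n>N_0}\alpha_n^{-1}<\infty$. Regard $\eta$ as an external input. Then \eqref{zbar}, the remaining modes, the sub-predictors and the two filters form a causal, $\delta$-stable cascade. By \eqref{law}, the closed loop satisfies
\[
\eta=K_0\bar z-u_o-u_p=\mathcal L\eta+\eta_0,\qquad \|\eta_0\|_\delta\le C\mathcal X(0),
\]
where $\mathcal L\eta$ and $\eta_0$ are the forced and free responses of the cascade. By \eqref{FG}, the transfer function of $\mathcal L$ is
\[
\begin{aligned}
L&=\Big[K_0(sI-A_0)^{-1}B_0-e^{-rs}(FG-H)-\sum_{n\le N_0}\kappa_nb_n\tilde\Pi_n\Big]S_0\\
&=\Big[\sum_{n\le N_0}\kappa_nb_n(\Pi_n-\tilde\Pi_n)-e^{-rs}\zeta\Big]S_0 .
\end{aligned}
\]
Therefore $\|L\|_\infty<1$ provided
\begin{equation}\label{cond}
\|S_0\|_\infty(\varepsilon_o+\varepsilon_p)<1 .
\end{equation}
In that case, causality and Plancherel's theorem give
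\[
\|\eta1_{[0,T]}\|_\delta\le\|L\|_\infty\|\eta1_{[0,T]}\|_\delta+\|\eta_0\|_\delta\qquad\text{for every }T>0.
\]
Hence $\|\eta\|_\delta\le C\mathcal X(0)$, and the same bound follows for $u,v,\bar z,\dot{\bar z},\xi,\dot\xi$. Consequently $e^{\delta t}\bar z$ and $e^{\delta t}\xi$ are bounded by $C\mathcal X(0)$ in $H^1(0,\infty)$, and so pointwise. The second estimate in \eqref{tail} bounds the tail, and $\|u\|_\delta,\|v\|_\delta$ bound the integrals in $\mathcal X$. This proves \eqref{decay}.

Finally, the transfer functions from $\eta$ to the inputs of the filters are bounded on $\mathbb C_\delta$ and do not depend on the filters. Small changes of the filters in $\|\cdot\|_\infty$ therefore preserve $\|L\|_\infty<1$. We have proved the following.

\begin{theorem}\label{T1}
Let $\mu>0$, assume \eqref{obs}, and let $r>0$. If $P>N\ge N_0$ and $M,\ell\ge1$ satisfy \eqref{cond}, then the controller \eqref{law} is stabilizing for \eqref{plant}. The estimate \eqref{decay} remains valid when the two filters are replaced by $\delta$-stable retarded systems without feedthrough whose transfer functions are sufficiently close to theirs in $\|\cdot\|_\infty$.
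\end{theorem}

The next statement shows how the parameters may grow with $r$.

\begin{prop}\label{P1}
For every $r>0$, condition \eqref{cond} is feasible. Moreover, let $M=M(r)$ satisfy $M/\ln r\to\infty$. Then \eqref{cond} holds for all large $r$ with
\begin{equation}\label{choice}
N=\Big\lceil\frac r{\ln^2r}\Big\rceil,\qquad P=\Big\lceil\Big(1+\frac1{\sqrt{\ln r}}\Big)\frac{\mu r}{2\ln r}\Big\rceil,\qquad \ell=\Big\lceil\frac{2\mu r}M\Big\rceil .
\end{equation}
\end{prop}

\begin{proof}
Let $N^2>2\beta$ and $n>N$. In \eqref{FH} we have $|\beta_i/\beta_n|\le2\beta/\lambda_n$, $|a_n-a_j|\le\lambda_n$ and $|a_i-a_j|\ge1$. Thus $|F(a_n)|\le Ce^{qr}(2\beta)^P\lambda_n^{N-P}$, and
\[
\varepsilon_o\le Ce^{\mu r}(2\beta)^PN^{-2(P-N)},
\]
with $C$ independent of $r,N,P$. For fixed $r,N,M$, it follows that $\varepsilon_o\to0$ as $P\to\infty$. Also $\varepsilon_p\to0$ as $\ell\to\infty$. This proves the first claim.

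Under \eqref{choice},
\[
\ln\varepsilon_o\le-\frac{\mu r}{\sqrt{\ln r}}+O\Big(\frac{r\ln\ln r}{\ln r}\Big)\to-\infty .
\]
Since $\ln(\beta h)=-(1-o(1))M\ln2$, we also get $\ln\varepsilon_p\le(1-2\ln2+o(1))\mu r\to-\infty$.
\end{proof}

\subsection{Exchanging integrators for short delays}
With $M=\lceil\ln^2r\rceil$, the controller above has size $O(r/\ln r)$. To reduce it further, fix an integer $m\ge1$ and define, for $i\ge m$,
\[
\Phi_i(x)=\frac{\int_0^1t^{m-1}(1-t)^{i-m}e^{-xt}\,dt}{\int_0^1t^{m-1}(1-t)^{i-m}\,dt}.
\]
This function is entire and $\Phi_i(0)=1$. Integrating by parts $i$ times gives real polynomials $U_i,V_i$ with
\begin{equation}\label{UV}
x^i\Phi_i(x)=U_i(x)+V_i(x)e^{-x},\qquad \deg U_i=i-m,\quad \deg V_i=m-1 .
\end{equation}
The absence of zeros in the next lemma is known; see \cite{BMN}. We include the proof, which follows Hille's method.

\begin{lemma}\label{L1}
If $d\ge2m$, then $|\Phi_d(x)|\ge C^{-1}(1+|x|)^{-m}$ for $\re x\ge0$, where $C$ depends on $d$ and $m$.
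\end{lemma}

\begin{proof}
As $d-m>m-1$, identity \eqref{UV} gives the bound for large $|x|$. It remains to exclude zeros. The function $\Phi_d(x)={}_1F_1(m;d+1;-x)$ solves Kummer's equation
\[
x\Phi''+(d+1+x)\Phi'+m\Phi=0 .
\]
Suppose $\Phi_d(x_*)=0$. Put $\psi(t)=e^{tx_*/2}\Phi_d(tx_*)$ and $\varkappa=(d+1)/2-m>0$. Then
\[
(t^{d+1}\psi')'=\big(\tfrac14x_*^2t^{d+1}+\varkappa x_*t^d\big)\psi,\qquad \psi(0)=1,\quad\psi(1)=0 .
\]
Multiplication by $\bar\psi$ and integration give
\[
\frac{x_*^2}4\int_0^1t^{d+1}|\psi|^2dt+\varkappa x_*\int_0^1t^d|\psi|^2dt+\int_0^1t^{d+1}|\psi'|^2dt=0 .
\]
Thus $x_*$ is a root of a quadratic with positive coefficients, and $\re x_*<0$.
\end{proof}

\begin{prop}\label{P2}
Let $\mathcal R=\sigma^{-d_0}[g_1(\sigma),\dots,g_{n_f}(\sigma)]$, where the $g_l$ are real polynomials of degree at most $d_l$ and $0\le d_l<d_0$. For every $m\ge1$ and $\varepsilon>0$ there is a $\delta$-stable retarded system without feedthrough whose transfer function $\tilde{\mathcal R}$ satisfies $\|\tilde{\mathcal R}-\mathcal R\|_\infty<\varepsilon$. It has $m$ integrators and at most
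\begin{equation}\label{lines}
n_f+\frac{d_0+d_1+\dots+d_{n_f}}m
\end{equation}
delay lines, each shorter than $\varepsilon$.
\end{prop}

\begin{proof}
Consider finite sums
\[
f=f_0(\sigma)+\sum_{j\ge1}f_j(\sigma)e^{-\tau_j\sigma},
\]
where $\tau_j>0$, the $f_j$ are real polynomials, and $\deg f_j<m$ for $j\ge1$. Call $f_0$ the \emph{head} of $f$. A tuple $(E,g_1,\dots,g_{n_f})$ of such sums has \emph{type} $d\ge m$ if the head of $E$ has degree $d$, the other heads have degree less than $d$, and $E\ne0$ for $s\in\mathbb C_\delta$. In that case
\begin{equation}\label{type}
|E|\ge C^{-1}(1+|\sigma|)^d,\qquad |g_l|\le C(1+|\sigma|)^{d-1},\qquad s\in\mathbb C_\delta .
\end{equation}
Multiply the denominator and numerators of $\mathcal R$ by a power of $\sigma$ less than $m$ to obtain a tuple of type $m\lceil d_0/m\rceil$.

We show how to pass from type $d\ge2m$ to type $d-m$. Let $f$ be a member of the tuple and $\tau\in(0,1]$. Form $f^\tau$ by replacing each monomial $\sigma^i$, $i\ge m$, of the head by $\sigma^i\Phi_i(\tau\sigma)$. By \eqref{UV}, this adds at most one delayed term, whose coefficient has degree less than $m$. The head of $E^\tau$ has degree $d-m$, and the heads of the $g_l^\tau$ have smaller degree. We claim that
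\begin{equation}\label{conv}
\lim_{\tau\to0}\ \sup_{s\in\mathbb C_\delta}\ (1+|\sigma|)^{-d}\Big|\frac{f^\tau}{\Phi_d(\tau\sigma)}-f\Big|=0 .
\end{equation}
The monomial $\sigma^d$ contributes nothing to this difference. For $m\le i<d$, identity \eqref{UV} and Lemma \ref{L1} give
\[
\Big|\frac{\sigma^i\Phi_i(\tau\sigma)}{\Phi_d(\tau\sigma)}\Big|\le C|\sigma|^i(1+\tau|\sigma|)^{\max\{0,\,2m-1-i\}}\le C(1+|\sigma|)^{d-1}.
\]
The unchanged terms, divided by $\Phi_d(\tau\sigma)$, are bounded by $C(1+|\sigma|)^{2m-1}\le C(1+|\sigma|)^{d-1}$. So the expression under the supremum is at most $C/(1+|\sigma|)$, uniformly in $\tau$. It tends to zero uniformly on compact sets, because $\Phi_i(0)=1$. This proves \eqref{conv}.

By \eqref{type} and \eqref{conv}, $E^\tau$ has no zeros in $\mathbb C_\delta$ for small $\tau$, and $\|g_l^\tau/E^\tau-g_l/E\|_\infty\to0$. We perform this step $\lceil d_0/m\rceil-1$ times, choosing each $\tau<\varepsilon$ so small that the accumulated error is less than $\varepsilon$. The result has type $m$, and $E$ has at most $d_0/m$ delayed terms.

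The head of $g_l$ starts with degree less than $d_l+m$. A delayed term is added to $g_l$ only when this degree is at least $m$. Each such step lowers the degree by at least $m$ or brings it below $m$. Hence $g_l$ has at most $1+d_l/m$ delayed terms.

After division by a constant, write
\[
E=s^m+\sum_{i=1}^mE_is^{m-i},\qquad g_l=\sum_{i=1}^mg_{li}s^{m-i},
\]
where $E_i,g_{li}$ are real linear combinations of $1$ and the $e^{-\tau_js}$. Regard them as delay operators. With inputs $\varpi_l$, the system
\[
\dot x_i=x_{i+1}-E_ix_1+\sum_lg_{li}\varpi_l,\quad 1\le i\le m,\qquad x_{m+1}=0,
\]
has the transfer function $[g_1,\dots,g_{n_f}]/E$ to the output $x_1$. Each delayed term of $E$ or $g_l$ needs one scalar line, which carries $x_1$ or $\varpi_l$ and feeds all $m$ equations. This gives \eqref{lines}. The characteristic determinant is $E$, so the inverse characteristic matrix is analytic and $O(1/(1+|s|))$ on $\mathbb C_\delta$. The Paley--Wiener theorem yields $\delta$-stability.
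\end{proof}

We apply Proposition \ref{P2} to the observer filter with $m_o$ integrators and to the predictor filter with $m_p$ integrators. By Theorem \ref{T1}, the controller remains stabilizing for small $\varepsilon$. It still has the form \eqref{ctrl}, since the new lines feed only integrators. The numerators of $F$ and $H$ have degrees at most $N$ and $P-1$. Therefore
\begin{equation}\label{count}
m=m_o+m_p,\qquad k\le\frac{2P+N}{m_o}+k',\qquad k'=\frac{(N_0+4)\ell}{m_p}+(N_0+1)M+N_0+6 .
\end{equation}
For small $\varepsilon$ the new lines have total length less than $h$. All lines together then have length less than $(N_0+2)r$.

Suppose that at most $k_r$ lines are allowed, where
\begin{equation}\label{range}
\frac{k_r}{\ln r}\to\infty,\qquad \frac{k_r\ln r}r\to0 .
\end{equation}
Use \eqref{choice} with $M=\lceil\sqrt{k_r\ln r}\rceil$. Then $M=o(k_r)$, $N+\ell=o(P)$ and $P/k_r\to\infty$. The choice $m_p=\lceil\sqrt{\ell P}/k_r\rceil$ gives $m_p=o(P/k_r)$ and $k'=o(k_r)$. With $m_o=\lceil(2P+N)/(k_r-k')\rceil$ we obtain $k\le k_r$ and $m=(1+o(1))2P/k_r$. This proves part (b) below. Part (a) is the case $m_o=m_p=1$, and part (c) is the case $k_r=\lceil\sqrt{\mu r/\ln r}\rceil$.

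\begin{theorem}\label{T2}
Let $\mu=q+\delta>0$ and let $c\in L^2(0,1)$ satisfy \eqref{obs}.
\begin{itemize}
\item[(a)] For every $r>0$ there is a stabilizing controller \eqref{ctrl} with two integrators.
\item[(b)] If the integers $k_r$ satisfy \eqref{range}, then for all large $r$ there is a stabilizing controller with $k\le k_r$ and $m\le(1+o(1))\,\mu r/(k_r\ln r)$.
\item[(c)] $n_*(r)\le(2+o(1))\sqrt{\mu r/\ln r}$.
\end{itemize}
In each case the delay lines can be chosen with total length less than $(N_0+2)r$.
\end{theorem}

\begin{remark}\label{R1}
If $c$ is a finite linear combination of the $\phi_n$, then $\varepsilon_o=0$ for a fixed $N$ and $P=N+1$. Take $M=\lceil r^{1/3}\rceil$, $\ell$ as in \eqref{choice}, $m_o=1$ and $m_p=\lceil\sqrt\ell\rceil$. Then \eqref{count} gives $n_*(r)=O(r^{1/3})$. A lower bound that matches Theorem \ref{T2} must therefore exclude some kernels.
\end{remark}

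\subsection{A lower bound for almost every measurement}
Fix $c^\circ\in L^2(0,1)$ satisfying \eqref{obs} and any $\rho>0$. Let
\begin{equation}\label{random}
c=c^\circ+\rho\sum_{n>N_0}\frac{\theta_n}n\phi_n,
\end{equation}
where the $\theta_n$ are independent and uniform on $[-1,1]$. Every such $c$ belongs to $L^2(0,1)$ and satisfies \eqref{obs}.

For a controller \eqref{ctrl}, partition $\mathcal S$ so that $\mathcal S_{22}$ is its last diagonal entry. With $Z(s)=\operatorname{diag}\{sI_m,e^{\tau_1s},\dots,e^{\tau_ks}\}$, put
\[
\mathcal D=\det(Z-\mathcal S_{11}),\qquad
\mathcal N=\mathcal S_{22}\mathcal D+\mathcal S_{21}\operatorname{adj}(Z-\mathcal S_{11})\mathcal S_{12},\qquad
W=\frac{e^{rs}\mathcal D}{\mathcal N}.
\]
Since $Z(s)^{-1}\to0$ as $s\to+\infty$, we have $\mathcal D\not\equiv0$.

Suppose that the controller is stabilizing. Take $z(\cdot,0)=\phi_0$ and all other initial data zero. Then $\hat z_0=(1+e^{-rs}\hat u)/(s-q)$ is analytic for $\re s>-\delta$, so $\hat u(q)=-e^{qr}$. Moreover,
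\[
\mathcal D\hat u=\mathcal N\hat y,\qquad \hat y=\frac{c_0}{s-q}+e^{-rs}G\hat u .
\]
It follows that $\mathcal N\not\equiv0$ and
\[
\hat u=\frac{c_0e^{rs}}{(s-q)(W-G)} .
\]
Fix $x_0\in(-\delta,q)$ different from all $a_n$. On the line $s=x_0+\ii\omega$, consider the probability measure
\[
d\nu=\frac1\pi\,\frac{(q-x_0)\,d\omega}{(q-x_0)^2+\omega^2}.
\]
By \eqref{decay}, $\hat u$ is analytic and bounded for $\re s\ge x_0$. The Poisson--Jensen inequality $\ln|\hat u(q)|\le\int\ln|\hat u|\,d\nu$ gives
\begin{equation}\label{poisson}
\int\ln^+\frac1{|G-W|}\,d\nu\ \ge\ (q-x_0)r-\ln\frac{|c_0|}{q-x_0}.
\end{equation}
Thus a stabilizing controller provides an exponentially accurate approximation of $G$, in the sense of the geometric mean. We show that a small controller cannot do this. Put
\[
p(m,k)=2mk+\tfrac12k(k-1)+6(m+k)+5 .
\]
Let $\mathcal W_p$ be the set of functions $W$ obtained from all $r>0$ and all controllers with $p(m,k)\le p$ and $\mathcal N\not\equiv0$, stabilizing or not. This set does not depend on $c$.

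\begin{lemma}\label{L2}
Almost surely, as $p\to\infty$,
\[
\sup_{W\in\mathcal W_p}\int\ln^+\frac1{|G-W|}\,d\nu\le(2+o(1))\,p\ln p .
\]
\end{lemma}

\begin{proof}
Let $p$ be large and $j\ge1$. Put
\[
J=\Big\lceil\frac{p+\sqrt p}2\Big\rceil,\qquad R=2^j,\qquad \Delta=\frac1{JR}.
\]
Constants below do not depend on $p,j,W$. For $t\in[0,\Delta)$, define the grid
\[
\mathcal G_t=\{x_0+\ii(t+l\Delta):\ l=1,\dots,JR^2\}.
\]
In the first two steps we fix $t$ and distinct points $s_1,\dots,s_J\in\mathcal G_t$.

\emph{Step 1: recovering coefficients from samples.} Let $I=\{N_0+1,\dots,N_0+2J\}$. For $x\in\mathbb R^I$ put
\[
g_x(s)=\sum_{n\in I}\frac{\rho b_nx_n}{n(s-a_n)},\qquad \mathcal Ax=(g_x(s_i))_{i\le J}\in\mathbb C^J .
\]
We claim that, for some constant $C_1\ge1$,
\begin{equation}\label{inverse}
|x|_\infty\le J^{4J}(C_1R)^{6J}|\mathcal Ax|_\infty .
\end{equation}
Set $s_{J+i}=\bar s_i$, so that $|g_x(s_{J+i})|=|g_x(s_i)|$. With $\Omega(s)=\prod_{n\in I}(s-a_n)$, the function $\Omega g_x$ is a polynomial of degree less than $2J$. Lagrange interpolation gives
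\[
\frac{\rho b_nx_n}n=\frac1{\Omega'(a_n)}\sum_{i=1}^{2J}g_x(s_i)\,\Omega(s_i)\prod_{i'\ne i}\frac{a_n-s_{i'}}{s_i-s_{i'}} .
\]
Here $|s_i-a_n|\le CJ^2R$. Note that $(i-1)!\,(2J-i)!\ge(J/(2e))^{2J-1}$ for $1\le i\le2J$. The nodes are collinear and $\Delta$-separated, and $|a_n-a_{n'}|=\pi^2|n-n'|(n+n')$. Hence
\[
\prod_{i'\ne i}|s_i-s_{i'}|\ge(2eR)^{-(2J-1)},\qquad |\Omega'(a_n)|\ge\Big(\frac J{2e}\Big)^{4J-2}.
\]
These estimates give \eqref{inverse}; the leading power of $J$ is $2(4J-1)-(4J-2)=4J$. In particular, $\mathcal A$ is a real-linear bijection. Define
\[
\epsilon_j=J^{-4J}(C_1R)^{-6J}R^{-J}.
\]

\emph{Step 2: counting the samples of controllers.} Fix $(m,k)$ with $p(m,k)\le p$, and condition on the $\theta_n$ with $n\notin I$. Then $G=G_*+g_{\theta_I}$, where $G_*$ is fixed and $\theta_I=(\theta_n)_{n\in I}$. Suppose that some $r$ and some controller with these $m,k$ satisfy
\begin{equation}\label{close}
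\mathcal N(s_i)\ne0,\qquad |G(s_i)-W(s_i)|<\epsilon_j,\qquad 1\le i\le J .
\end{equation}
By \eqref{inverse}, the vector $\Theta=\mathcal A^{-1}\big((W(s_i)-G_*(s_i))_{i\le J}\big)$ satisfies $|\Theta-\theta_I|_\infty<R^{-J}$. In particular, $\Theta\in[-2,2]^{2J}$.

A change of basis in $\xi$ does not affect $W$. We may therefore assume that the leading $m\times m$ block of $\mathcal S$ is in real Jordan form, and so is supported on four fixed diagonals. Then $\mathcal S$ has at most $2mk+\frac12k(k-1)+6m+2k+1$ free entries. Add the real and imaginary parts of
\[
e^{\tau(x_0+\ii t)},\quad e^{\ii\tau\Delta},\qquad \tau\in\{r,\tau_1,\dots,\tau_k\},
\]
as $4(k+1)$ independent variables. There are at most $p$ variables in total.

Each $e^{\tau s_i}$ is a polynomial of degree at most $2JR^2$ in these variables. Since $m+k+1\le p\le2J$, both $\mathcal N(s_i)$ and $e^{rs_i}\mathcal D(s_i)$ have degree at most $4J^2R^2$. Hence $\Theta_n=Q_n/Q$, where $Q=\prod_{i\le J}|\mathcal N(s_i)|^2$ and the $Q_n$ are real polynomials of degree at most $8J^3R^2$.

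Consider the polynomials $Q_n-lR^{-J}Q$, where $n\in I$ and $l$ is an integer with $|l|\le2R^J$. Their number lies between $p$ and $10JR^J$. When $Q>0$ and $\Theta\in[-2,2]^{2J}$, their signs determine a closed cube of side $R^{-J}$ containing $\Theta$. By \eqref{warren}, at most $(4000J^4R^{J+2})^p$ cubes are needed. The vector $\theta_I$ is uniform on $[-1,1]^{2J}$ and must lie within $R^{-J}$ of one of them. So the probability that \eqref{close} holds for some $r$ and some such controller is at most
\begin{equation}\label{prob}
(4000J^4R^{J+2})^p\big(\tfrac32R^{-J}\big)^{2J}.
\end{equation}

\emph{Step 3: averaging over grids.} Call $t$ \emph{bad} if \eqref{close} holds for some $W\in\mathcal W_p$ and some $J$ points of $\mathcal G_t$. The set of pairs $(t,\theta)$ with $t$ bad is open in the product topology, and so is measurable. There are at most $p^2$ pairs $(m,k)$ and $(JR^2)^J$ choices of points. By \eqref{prob}, Fubini's theorem and Markov's inequality, the probability that the bad $t$ fill more than a fraction $R^{-2}$ of $[0,\Delta)$ is at most
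\[
R^2p^2(JR^2)^J(4000J^4R^{J+2})^p\big(\tfrac32R^{-J}\big)^{2J}\le\big[(CJR)^CR^{-\sqrt p}\big]^J\le R^{-J}.
\]
The last inequality holds for all large $p$, uniformly in $R\ge2$. The sum of $2^{-jJ}$ over $j$ and $p$ is finite. By the Borel--Cantelli lemma, almost surely the bad fraction is at most $R^{-2}$ for all large $p$ and all $j\ge1$.

For such $p$, take any $W\in\mathcal W_p$. The zeros of $\mathcal N$ are discrete and may be ignored. Integrating the number of grid points over $t$, we find that the set of $\omega\in[\Delta,R+\Delta)$ with $|G-W|<\epsilon_j$ has length at most
\[
\Delta\,(J+R^{-2}\cdot JR^2)=2/R .
\]
The function $|G-W|$ is even in $\omega$, the density of $\nu$ is bounded, and $\nu\{|\omega|<\Delta\text{ or }|\omega|>R\}\le C/R$. Since $\ln(1/\epsilon_j)\le4J\ln J+CJj$, we obtain
\[
\nu\Big\{\ln\frac1{|G-W|}>4J\ln J+CJj\Big\}\le C2^{-j},\qquad j\ge1 .
\]
Summation over $j$ bounds the integral in the lemma by $4J\ln J+CJ=(2+o(1))p\ln p$.
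\end{proof}

Fix $\varepsilon\in(0,1)$ and apply Lemma \ref{L2} with $p=\lfloor(1-\varepsilon)(q-x_0)r/(2\ln r)\rfloor$. Almost surely, for all large $r$, no $W\in\mathcal W_p$ satisfies \eqref{poisson}. Now let $\varepsilon\downarrow0$ and $x_0\downarrow-\delta$ along sequences. Together with the inequality $2mk+\frac12k^2\le\frac23(m+k)^2$, this proves our last result.

\begin{theorem}\label{T3}
Let $\mu=q+\delta>0$. For almost every kernel \eqref{random},
\[
p(m,k)\ge(1-o(1))\frac{\mu r}{2\ln r},\qquad r\to\infty,
\]
uniformly over all stabilizing controllers \eqref{ctrl}, whatever their gains and delays. Consequently, both inequalities in \eqref{main} hold for almost every such kernel. If in addition $k\le k_r$, where $k_r\to\infty$ and $k_r=o(\sqrt{r/\ln r})$, then
\[
m\ge(1-o(1))\frac{\mu r}{4k_r\ln r}.
\]
\end{theorem}

For these kernels, the dimension in Theorem \ref{T2}(b) is thus asymptotically within a factor $4$ of the least possible whenever $k_r$ satisfies \eqref{range} and $k_r=o(\sqrt{r/\ln r})$.

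\subsection{Numerical example}
We use the data of \cite{KF}: $q=3$, $\delta=0.1$, $N_0=0$, $K_0=8.8$, and $c$ the indicator function of $[0.3,0.6]$. Only Theorem \ref{T1} is applied, so the short delays of Proposition \ref{P2} are not used.

Here $S_0=(s-3)/(s+5.8)$, $\|S_0\|_\infty=1$ and $c_0=0.3$. Choose $\gamma=0.2$, so that $\beta=3.2$, and let $P=N+1$ with $N\ge1$. For $n>N$ we have $|c_nb_n|\le4/(n\pi)$ and $\lambda_n-3.2\ge9n^2$. The product in \eqref{FH} at $s=a_n$ has modulus at most $n^{2N}/(N!)^2$. Using $\sum_{n>N}n^{-5}\le1/(4N^4)$, we get
\[
\varepsilon_o\le1.04\,e^{3.1r}\frac{0.36^{N+1}}{(N!)^2N^4},\qquad
\varepsilon_p=8.8\,re^{3.1r+3.2h}\frac{(3.2h)^\ell}{\ell!}.
\]
Table \ref{tab} lists parameters for which these formulas verify \eqref{cond}. They are not claimed to be minimal.

\begin{table}[h]
\centering
\begin{tabular}{|c|ccc|cc|cc|}
\hline
$r$&$N$&$M$&$\ell$&$\varepsilon_o\le$&$\varepsilon_p\le$&integrators&delay lines\\ \hline
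1.2&2&5&3&0.04&0.15&6&6\\
2.8&3&7&4&0.04&0.16&8&8\\
10&7&10&8&0.15&0.06&16&11\\ \hline
\end{tabular}
\caption{Dyadic sub-predictors: parameters that guarantee the decay rate $0.1$.}\label{tab}
\end{table}

The largest delay reported for the sub-predictors of \cite{KF} is $r=1.2$, with $N=90$ and $M=18$. This amounts to $108$ integrators and $36$ delay lines, against $6$ and $6$ here. In both designs the total length of the lines is at most $2r$. For $r=2.8$, the classical predictor of \cite{KF} uses an observer of dimension $89$ and a distributed delay.

\section{Conclusion}
For the 1D heat equation with observable slow modes, an input delay $r$ can be compensated at any prescribed rate by $O(\sqrt{r/\ln r})$ integrators and point delays. For almost every kernel \eqref{random}, no controller of the form \eqref{ctrl} improves this order when $q+\delta>0$. The exact constant in \eqref{main} remains open. Proposition \ref{P2} may require very short delays and large gains, and we have not estimated them. It would be useful to know how the least size changes when these quantities are constrained.

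\end{document}
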